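# An Osgood homotopy theorem for incremental stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback loop of two continuous operators on $L_2$ is shown to be solvable for every input if, uniformly as the feedback is scaled from $0$ to $1$, bounded sets of inputs give bounded feedback signals and the measure of noncompactness is amplified by at most an Osgood modulus. Incremental stability then requires an incremental gain bound only at the end of the homotopy. As a consequence, the Lipschitz assumption on the feedback operator in the incremental homotopy theorem of Chaffey, Kharitenko, Forni and Sepulchre can be replaced by any concave modulus of continuity $\omega$ with $\int_0^1 dr/\omega(r)=\infty$. For every other concave modulus the theorem fails, even with a linear forward operator and, for signals with at least two components, with causal operators.

## I. Introduction

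A gain inequality on $L_2$ describes only those inputs for which the feedback equations have a solution in $L_2$. Stability requires a second argument, showing that every input is of this kind. The classical arguments of Zames [1] and of Megretski and Rantzer [2] rely on solutions in an extended space. Chaffey, Kharitenko, Forni and Sepulchre [3, Theorem 2] avoid the extended space under two assumptions: both operators $H_1,H_2$ have finite incremental gain, and the closed loops $[H_1,\tau H_2]$, $\tau\in[0,1]$, have a common incremental gain bound on their domains.

This note weakens both assumptions and determines how far the continuity requirements can be relaxed. In Theorem 1, the operators need only be continuous, and the intermediate loops may be multivalued. The incremental bound along the path is replaced by an a priori bound together with a bound on the measure of noncompactness, and the latter need not be linear.

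Suppose in particular that $H_2$ has a concave modulus of continuity $\omega$, and that the closed loops have a common concave modulus $\rho$ on their domains. Corollary 1 and Theorem 2 show that these hypotheses guarantee solvability for every input **if and only if**
$$\int_0^1\frac{dr}{\omega(\rho(r))}=\infty. \tag{1}$$
The theorem of [3] is the case of linear $\omega$ and $\rho$. With its closed-loop hypothesis unchanged, it remains true for $\omega(r)\sim r\log(1/r)$ and becomes false for $\omega(r)\sim r\log^{1+\varepsilon}(1/r)$.

Recent work has developed homotopy arguments in other directions. Chen, Khong and Sepulchre remove a chord assumption from the Scaled Relative Graph (SRG) separation test [4], and treat unbounded systems along gap-continuous paths [5]. Their homotopy theorems assume well-posedness along the path, whereas here existence of solutions is the conclusion. We consider only straight-line paths. Freeman [6] relaxes well-posedness in the non-incremental setting.

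Theorem 1 belongs to the family of continuation principles begun by Leray and Schauder [7]. For a linear bound on the measure of noncompactness, it is close to the perturbation theory of zero-epi maps of Furi, Martelli and Vignoli [8] and Väth [9], and we do not claim that case as a new principle. Condition (1) is Osgood's uniqueness condition for differential equations. For differential equations in Banach spaces, it is classical to combine such conditions with measures of noncompactness [10], and Shkarin [11] proved a converse to Osgood's theorem. Expanding maps that are not surjective have also been constructed in work on a problem of Nirenberg [12]. The example needed here must satisfy a gain bound along a whole line of loops, with a prescribed modulus.

Section II fixes notation and Section III proves the homotopy theorem. Sections IV and V verify its hypotheses using SRGs and integral quadratic constraints (IQCs). Section VI proves that (1) is necessary.

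## II. Preliminaries

### A. Signals and systems

We write $L_2=L_2([0,\infty);\mathbb R^n)$, $B_R$ for its closed ball of radius $R$ about the origin, and $P_T$ for truncation to $[0,T)$. The symbol $\Delta$ denotes the difference between two instances of a quantity. An operator $H$ is *causal* if $P_T\Delta x=0$ implies $P_T\Delta H(x)=0$. It is *compact* if it is continuous and maps bounded sets into compact sets.

For $H_1,H_2:L_2\to L_2$, the relation $[H_1,H_2]$ consists of all $(u,y)\in L_2\times L_2$ such that
$$e=u-H_2(y),\qquad y=H_1(e).$$
It may be multivalued. Its domain is the set of all such $u$. It is *incrementally stable* if its domain is $L_2$ and $\|\Delta y\|\le\gamma\|\Delta u\|$ for some $\gamma$.

Put $K=H_2\circ H_1$. Then $u\in\operatorname{dom}[H_1,\tau H_2]$ exactly when $u=e+\tau K(e)$ for some $e$. The feedback signals produced by a set $U$ of inputs form the set
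$$W_\tau(U):=\{K(e)\mid e\in L_2,\ e+\tau K(e)\in U\}.$$

### B. Moduli and noncompactness

A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is nondecreasing, and $\omega(r)/r$ is nonincreasing, so $\omega(cr)\le c\,\omega(r)$ for $c\ge1$. A composition of moduli is a modulus. We call $\omega$ *Osgood* if $\int_0^1dr/\omega(r)=\infty$. A relation *has modulus* $\omega$ if any two of its pairs $(x,y)$ satisfy $\|\Delta y\|\le\omega(\|\Delta x\|)$.

The Hausdorff measure of noncompactness $\chi(U)$ of a bounded set $U$ is the infimum of the radii $r$ for which finitely many balls of radius $r$ cover $U$. It vanishes exactly on relatively compact sets. Moreover,
$$\chi(U\cup U')=\max\{\chi(U),\chi(U')\},\qquad \chi(U+B_r)\le\chi(U)+r.$$
A relation $H$ with modulus $\omega$ maps a ball of radius $r$ to a set of diameter at most $\omega(2r)$. Hence
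$$\chi(H(U))\le\omega(2\chi(U)). \tag{2}$$

## III. Osgood homotopy

The proof in [3] advances along the homotopy by repeated use of the contraction principle, which is not available here. We instead assign a finite-dimensional subspace to each step and solve one equation involving all the steps. The Osgood condition controls the accumulated projection error.

**Theorem 1 (Osgood homotopy).** *Let $H_1,H_2:L_2\to L_2$ be continuous. Suppose that for each $R>0$ there are $M_R>0$ and an Osgood modulus $\kappa_R$ such that, for all $\tau\in[0,1]$,*

*(i) $W_\tau(B_R)\subseteq B_{M_R}$;*

*(ii) $\chi(W_\tau(U))\le\kappa_R(\chi(U))$ for every $U\subseteq B_R$.*

*Then $\operatorname{dom}[H_1,H_2]=L_2$. In particular, if $[H_1,H_2]$ has finite incremental gain on its domain, then it is incrementally stable.*

*Proof.* Fix $u\in L_2$, and set $M=M_{\|u\|+1}$, $R=\|u\|+2M$ and $\kappa=\kappa_{R+1}$. Let $W(U)=\bigcup_{\tau\in[0,1]}W_\tau(U)$. For $U\subseteq B_R$ and an integer $N\ge M_R$, condition (i) gives
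$$W(U)\subseteq\bigcup_{i=0}^N W_{i/N}(U+B_{M_R/N}).$$
Applying (ii) and letting $N\to\infty$, we obtain
$$\chi(W(U))\le\kappa(\chi(U))\qquad\text{for } U\subseteq B_R. \tag{3}$$

Now let $N$ be any positive integer, put $h=1/N$, and define
$$r_0=hM,\qquad r_{k+1}=r_k+2h\kappa(r_k).$$
Since $\kappa$ is nondecreasing,
$$\int_{r_0}^{r_N}\frac{dr}{\kappa(r)}\le\sum_{k<N}\frac{r_{k+1}-r_k}{\kappa(r_k)}=2.$$
As $N\to\infty$ we have $r_0\to0$, so the Osgood condition forces $r_N\to0$.

We choose finite-dimensional subspaces $X_N\subseteq\dots\subseteq X_0$ in order of decreasing index, starting from $X_N=\operatorname{span}\{u\}$. Given $X_{k+1}$, let
$$U_k=\{v\in B_R\mid\operatorname{dist}(v,X_{k+1})\le r_k\}.$$
Then $\chi(U_k)\le r_k$. By (3), there is a finite-dimensional $X_k\supseteq X_{k+1}$ whose orthogonal projection $\Pi_k$ satisfies
$$\|w-\Pi_kw\|\le2\kappa(r_k)\qquad\text{for all }w\in W(U_k). \tag{4}$$

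Let $\theta(e)=M/\max\{M,\|K(e)\|\}\in(0,1]$. The continuous map
$$e\mapsto u-h\sum_{k=0}^{N-1}\Pi_k\big(\theta(e)K(e)\big)$$
sends $X_0\cap B_{\|u\|+M}$ into itself. By Brouwer's theorem it has a fixed point $e$. Put
$$w=\theta(e)K(e),\qquad v_k=e+khw,\qquad d_k=h\sum_{i<k}(w-\Pi_iw).$$
For $0\le k\le N$, we have $v_k\in B_R$ and
$$v_k=u-h\sum_{i=k}^{N-1}\Pi_iw+d_k. \tag{5}$$

We claim that $\|d_k\|\le r_k-hM$. This holds for $k=0$. If it holds for some $k<N$, then (5) gives
$$\operatorname{dist}(v_k,X_{k+1})\le h\|\Pi_kw\|+\|d_k\|\le r_k,$$
so $v_k\in U_k$. Since $v_k=e+kh\theta(e)K(e)$, it follows that $K(e)\in W(U_k)$. By (4), $\|w-\Pi_kw\|\le2\kappa(r_k)$, which proves the claim for $k+1$.

At $k=N$ we obtain $\|e+\theta(e)K(e)-u\|\le r_N$. For large $N$ we have $r_N\le1$, and then (i) gives $\|K(e)\|\le M$, so $\theta(e)=1$.

We have thus found points $e_N$ such that $u_N:=e_N+K(e_N)\to u$. The set $\{u_N\}$ is relatively compact. By (ii), so is $\{K(e_N)\}$, and hence so is $\{e_N\}$. By continuity, any limit point $e$ satisfies $e+K(e)=u$. ∎

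When $K$ is compact, (ii) follows from (i), and the theorem is a form of the Leray–Schauder principle. The next corollary contains [3, Theorem 2].

**Corollary 1.** *Let $H_1,H_2:L_2\to L_2$, and let $\rho$ be a modulus. Suppose that*

*(i) on each ball, $H_2$ is the sum of a compact operator and an operator with a modulus $\omega$ satisfying (1), where $\omega$ may depend on the ball;*

*(ii) the relation $[H_1,\tau H_2]$ has modulus $\rho$ for all $\tau\in[0,1]$.*

*Then $\operatorname{dom}[H_1,H_2]=L_2$. If $\rho(r)=\gamma r$, the loop is incrementally stable with gain at most $\gamma$.*

*Proof.* Both $H_1=[H_1,0]$ and $H_2$ are continuous. The pair $(\tau K(0),H_1(0))$ belongs to $[H_1,\tau H_2]$. Hence every output produced by an input in $B_R$ lies in the ball of radius $\|H_1(0)\|+\rho(R+\|K(0)\|)$. Since $H_2$ is bounded on this ball, condition (i) of Theorem 1 holds. Let $\omega$ be the modulus for this ball. Two applications of (2) give
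$$\chi(W_\tau(U))\le\omega\big(2\rho(2\chi(U))\big)\le4\,\omega\big(\rho(\chi(U))\big)$$
for $U\subseteq B_R$, which is condition (ii) of Theorem 1. ∎

These results also apply to an unbounded plant $P$, provided some nominal loop $[P,C_0]$ is a continuous operator on $L_2$. One takes $H_1=[P,C_0]$ and $H_2=C-C_0$, so that $[H_1,\tau H_2]=[P,C_0+\tau(C-C_0)]$.

## IV. SRG separation

The SRG of a relation, introduced by Ryu, Hannah and Yin [13], collects the numbers
$$\frac{\|\Delta y\|}{\|\Delta x\|}\exp\big(\pm\mathrm i\angle(\Delta x,\Delta y)\big)$$
formed from two of its pairs $(x,y)$. We use only its finite points, for which $\Delta x\ne0$. The following extension of [3, Corollary 1] allows the SRG of $H_2$ to be unbounded. As in [4], no chord property is needed.

**Corollary 2.** *Let $H_1,H_2:L_2\to L_2$. Suppose that, on each ball, $H_2$ is the sum of a compact operator and an operator with an Osgood modulus. Suppose also that, for some $\gamma>0$,*
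$$|z_1+\tau z_2|\ge1/\gamma$$
*for all $z_1\in\operatorname{SRG}(H_1^{-1})$, $z_2\in\operatorname{SRG}(H_2)$ and $\tau\in[0,1]$. Then $[H_1,H_2]$ is incrementally stable with gain at most $\gamma$.*

*Proof.* Take two pairs in $[H_1,\tau H_2]$ with $\Delta y\neq0$. Write $\Delta e=a_1\Delta y+p_1$ and $\Delta H_2(y)=a_2\Delta y+p_2$, with $p_1,p_2$ orthogonal to $\Delta y$. The numbers
$$z_1=a_1+\mathrm i\frac{\|p_1\|}{\|\Delta y\|},\qquad z_2=a_2-\mathrm i\frac{\|p_2\|}{\|\Delta y\|}$$
lie in the respective SRGs. The reverse triangle inequality for $p_1+\tau p_2$ gives $\|\Delta u\|\ge|z_1+\tau z_2|\,\|\Delta y\|$. Corollary 1 now applies with $\rho(r)=\gamma r$. ∎

## V. Integral quadratic constraints

For a Lur'e system with an integrable kernel, an ordinary IQC verifies both conditions of Theorem 1. An incremental IQC is then needed only at $\tau=1$. No modulus is imposed on the nonlinearity, and the kernel may be noncausal.

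**Corollary 3.** *Let*
$$(H_1e)(t)=\int_0^\infty g(t-s)e(s)\,ds,\qquad H_2(y)(t)=\phi(y(t)),$$
*where $g\in L_1(\mathbb R;\mathbb R^{n\times n})$ and $\phi$ is continuous with $|\phi(x)|\le k|x|$. Suppose there are $\varepsilon>0$ and a bounded quadratic form $\sigma$ on $L_2\times L_2$ such that*
$$\sigma(H_1e,e)\le-\varepsilon\|e\|^2,\qquad\sigma(y,-\tau H_2(y))\ge0$$
*for all $e,y\in L_2$ and $\tau\in[0,1]$. Then $\operatorname{dom}[H_1,H_2]=L_2$.*

*If, in addition, a bounded quadratic form $\sigma'$ satisfies the first inequality and $\sigma'(\Delta y,-\Delta H_2(y))\ge0$ for all pairs of signals, then the loop is incrementally stable.*

*Proof.* Put $v=-\tau H_2(y)$ and $d=y-H_1v$. For a constant $C$ depending only on $\sigma$ and $H_1$,
$$0\le\sigma(H_1v+d,v)\le-\varepsilon\|v\|^2+C\big(\|v\|\|d\|+\|d\|^2\big).$$
This bounds $\|v\|$ by a multiple of $\|d\|$. Hence there is $c>0$ such that
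$$\|y\|\le c\,\|y+\tau H_1H_2(y)\|\qquad\text{for all }y\in L_2,\ \tau\in[0,1]. \tag{6}$$
A solution of the loop satisfies $y+\tau H_1w=H_1u$, where $w=H_2(y)$. Thus (6) gives condition (i) of Theorem 1. The operator $H_2$ is continuous by dominated convergence.

To verify (ii), let $U\subseteq B_R$ and $r>\chi(U)$, and write $\bar P_t=I-P_t$. Finitely many balls of radius $\|H_1\|r$ cover $H_1U$. So there is $T$ such that $\|\bar P_tH_1u\|\le(\|H_1\|+1)r$ for all $u\in U$ and $t\ge T$. Consider a solution with $u\in U$. Since $H_2(\bar P_ty)=\bar P_tw$, applying (6) to $\bar P_ty$ gives, for $t\ge T$,
$$\|\bar P_ty\|\le c(\|H_1\|+1)r+c\,\|(H_1\bar P_t-\bar P_tH_1)w\|.$$

By Minkowski's inequality, the last norm is at most $\int|g(s)|\,\|w\mathbf 1_{[t-|s|,t+|s|]}\|\,ds$. By the Cauchy–Schwarz inequality, its mean over $t\in[T,T+\ell]$ is at most
$$M_R\int|g(s)|\min\{1,\sqrt{2|s|/\ell}\}\,ds.$$
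Choose $\ell$, independently of the solution, so that this is less than $r$. For each solution the last norm is then at most $r$ for some $t\in[T,T+\ell]$, and therefore
$$\|\bar P_{T+\ell}w\|\le k\|\bar P_ty\|\le kc(\|H_1\|+2)r.$$

The operator $P_{T+\ell}H_1$ is compact, since it is a norm limit of Hilbert–Schmidt operators. The signals $e=u-\tau w$ are bounded, so the signals $P_{T+\ell}w=H_2(P_{T+\ell}H_1e)$ lie in a compact set. Consequently
$$\chi(W_\tau(U))\le kc(\|H_1\|+2)\chi(U),$$
and Theorem 1 applies.

Finally, the derivation of (6), repeated with $\sigma'$ and increments at $\tau=1$, gives $\|\Delta y\|\le c'\|H_1\Delta u\|$. ∎

## VI. Necessity of the Osgood condition

**Theorem 2.** *Let $\omega,\rho$ be moduli for which (1) fails. Then there are $H_1,H_2:L_2\to L_2$, each mapping $0$ to $0$, such that*

*(i) $H_2$ has modulus $\omega$;*

*(ii) $[H_1,\tau H_2]$ has modulus $\rho$ for every $\tau\ge0$;*

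*(iii) $\operatorname{dom}[H_1,\tau H_2]$ has empty interior for every $\tau>0$.*

*If $\rho$ is linear, $H_1$ can be chosen linear. If $n\ge2$, both operators can in addition be chosen causal.*

The example is an infinite cascade of Lipschitz loops. Each loop loses solvability as $\tau$ crosses a short interval, and within that interval its own gain bound fails. The next loop has already lost solvability. It cannot absorb a small change in its predecessor's signal without a change of input, and this restores the gain bound for the cascade. The intervals have finite total length precisely when (1) fails. We prove three lemmas before assembling the example.

### A. A single loop

Let $\mathcal M$ be the set of finitely supported sequences $\mu=(\mu_i)_{i\ge1}$ of nonnegative integers. Define $\Gamma:\ell_2\to\ell_2(\mathcal M)$ by
$$\Gamma_\mu(x)=\exp(-\|x\|^2/2)\prod_i\frac{x_i^{\mu_i}}{\sqrt{\mu_i!}}.$$
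Expanding the exponential gives $\langle\Gamma(x),\Gamma(x')\rangle=\exp(-\|x-x'\|^2/2)$. This is the standard embedding associated with the Gaussian kernel, as in Schoenberg's theory [14].

Let $Q_k$ project $\ell_2$ onto the coordinates $i\ge k$. Let $\mathcal M_k$ consist of those $\mu$ with $\mu_i>0$ for some $i\ge k$.

**Lemma 1.** *Suppose $\|Q_k\Delta x\|^2\ge\|\Delta x\|^2/8>0$, and put $q=\sum_{\mu\in\mathcal M_k}|\Delta\Gamma_\mu(x)|^2$. Then $q\ge\|\Delta\Gamma(x)\|^2/8$. If also $\|\Delta x\|\ge4$, then $q\ge\|\Delta\Gamma(x)\|^2/4$.*

*Proof.* Let $\Delta x=x-x'$, and put
$$D=\|\Delta x\|^2,\quad\delta=\|Q_k\Delta x\|^2,\quad\lambda=\mathrm e^{-(D-\delta)/2},\quad\nu=\mathrm e^{-\delta/2}.$$
Splitting the coordinates at $k$ gives $\Gamma(x)=a\otimes\Gamma(Q_kx)$ and $\Gamma(x')=a'\otimes\Gamma(Q_kx')$, where $a,a'$ are unit vectors with $\langle a,a'\rangle=\lambda$. The vectors $\xi_\pm=\Gamma(Q_kx)\pm\Gamma(Q_kx')$ are orthogonal and satisfy $\|\xi_\pm\|^2=2(1\pm\nu)$. We have
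$$\Delta\Gamma(x)=\tfrac12(a+a')\otimes\xi_-+\tfrac12(a-a')\otimes\xi_+.$$
The first factors are orthogonal, and the two terms have squared norms
$$X=(1+\lambda)(1-\nu),\qquad Y=(1-\lambda)(1+\nu).$$

Let $\theta_\pm$ be the fraction of $\|\xi_\pm\|^2$ carried by the coordinate $\mu=0$. Bessel's inequality gives $\theta_++\theta_-\le1$. Restriction to $\mathcal M_k$ deletes exactly this coordinate of the second factors, so
$$q=(1-\theta_-)X+(1-\theta_+)Y\ge(1-\theta_-)X+\theta_-Y.$$
The function $\mathrm e^{-t^2/2}$ takes values in $(0,1]$ and has Lipschitz constant $\mathrm e^{-1/2}$. Therefore
$$\theta_-\le\frac{\min\{1,\delta/\mathrm e\}}{2(1-\mathrm e^{-\delta/2})}\le\frac1{2(1-\mathrm e^{-\mathrm e/2})}<\frac34.$$
It follows that $q\ge\min\{X,(X+Y)/4\}$. Finally,
$$\frac X{X+Y}=\frac12\left(1-\frac{\sinh((D-2\delta)/4)}{\sinh(D/4)}\right).$$
Since $\delta\ge D/8$, the quotient of hyperbolic sines is at most
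$$\frac{\sinh(3D/16)}{\sinh(D/4)}\le\min\{3/4,\mathrm e^{-D/16}\}.$$
Thus $X/(X+Y)$ is at least $1/8$, and at least $1/4$ when $D\ge16$. ∎

Let $p_i$ be the $i$th odd prime. Each even positive integer is uniquely of the form $2^m\prod_ip_i^{\mu_i}$ with $m\ge1$ and $\mu\in\mathcal M$. Define $G:\ell_2\to\ell_2$ by setting that coordinate of $G(x)$ equal to
$$8^{-m/2}\big(\Gamma_\mu(2^mx)-\Gamma_\mu(0)\big),$$
and all odd coordinates equal to zero.

**Lemma 2.** *Let $s\ge0$, and let $b\in\ell_2$ be supported on the odd coordinates. Put $r=\|\Delta x\|$, $f=\Delta x+s\Delta G(x)+b$ and $c_0=10^5$. Then*

*(a) $(1-2r)r\le\|\Delta G(x)\|\le\min\{r,1\}$;*

*(b) $\min\{1,|s-1|+r\}\,r^2\le c_0\big(r\|f\|+\|b\|^2\big)$;*

*(c) if $s(1-2r)\ge1$, then $\|b\|^2\le2r\|f\|+\|f\|^2$.*

*Proof.* The case $r=0$ is immediate, so let $r>0$. With $g=\|\Delta G(x)\|$,
$$g^2=\sum_{m\ge1}2\cdot8^{-m}\big(1-\exp(-4^mr^2/2)\big). \tag{7}$$
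In particular $g\le1$. Since $0\le t-2(1-\mathrm e^{-t/2})\le\min\{t,t^2/4\}$ for $t\ge0$,
$$0\le1-g^2/r^2\le\sum_{m\ge1}2^{-m}\min\{1,4^{m-1}r^2\}\le2r.$$
For the last inequality, the terms with $2^{m-1}r\le1$ and the remaining terms each sum to at most $r$. This proves (a).

Put $p=sg/r$. Since $b$ and $\Delta G(x)$ have disjoint supports,
$$p^2r^2+\|b\|^2=\|f-\Delta x\|^2. \tag{8}$$
Under the hypothesis of (c), part (a) gives $p\ge1$, and (c) follows from (8).

For (b), let $k$ be the largest index with $\|Q_k\Delta x\|^2\ge r^2/8$. Every coordinate of $G$ associated with some $\mu\in\mathcal M_k$ has index greater than $k$. Applying Lemma 1 at each scale $2^m$ gives
$$\|Q_{k+1}\Delta G(x)\|^2\ge(g^2+g_*^2)/8,$$
where $g_*^2$ is the part of (7) with $2^mr\ge4$. If $r\ge2$, then $g_*=g$. Otherwise the first such $m$ satisfies $2^mr<8$, so $g_*^2\ge8^{-m}\ge r^3/512$. In both cases,
$$g_*^2\ge\eta g^2,\qquad\text{where }\eta=\min\{1,r\}/512.$$
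Using the maximality of $k$ and the disjoint supports,
$$\|f\|+r/\sqrt8\ge\|Q_{k+1}(f-\Delta x)\|\ge s\|Q_{k+1}\Delta G(x)\|\ge pr\sqrt{(1+\eta)/8}.$$

Set $E=\|f\|/r+\|b\|^2/r^2$. The last inequality and (8) give
$$1-2E\le p^2\le\frac{(1+3E)^2}{1+\eta}.$$
If $E\ge1/c_0$, then (b) is immediate. Otherwise these bounds imply $|p-1|\le3E$ and $\eta\le9E$, so $r\le4608E<1/4$. By (a), $s\le2p\le3$ and $0\le s-p\le6r$. Hence $|s-1|+r\le3E+7r\le c_0E$, which is (b). ∎

### B. The cascade

Let $\Omega=\omega\circ\rho$ and $\Lambda_j=2^j\Omega(2^{-j})$ for $j\ge1$. Since (1) fails,
$$\sum_j\frac1{\Lambda_j}\le2\int_0^1\frac{dr}{\Omega(r)}<\infty.$$
Define
$$\tau_j=\frac1{\Lambda_j}+2\sum_{i>j}\frac1{\Lambda_i},\qquad\varepsilon_j=\frac1{\Lambda_j\tau_j},\qquad d_j=\frac{8^{-j}}{\tau_1\Omega(1)},\qquad R_j=\frac{d_j}{\varepsilon_j}.$$
Then $\tau_j\downarrow0$, $\varepsilon_j<1$ and $R_j\le4^{-j}$. The intervals
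$$I_j=\{\tau\mid|\tau/\tau_j-1|<\varepsilon_j\}=(\tau_j-1/\Lambda_j,\ \tau_j+1/\Lambda_j)$$
are disjoint, and $I_{j+1}$ lies to the left of $I_j$.

Put $G_j(x)=R_jG(x/R_j)$. Then $\|\Delta G_j(x)\|\le\min\{\|\Delta x\|,R_j\}$. By scaling, Lemma 2(b) and (c) hold for $G_j$, with $r/R_j$ in place of $r$ inside the minimum in (b) and in the hypothesis of (c).

Let $Z$ be the Hilbert sum of countably many copies of $\ell_2$. Let $V$ be the isometry of $\ell_2$ that moves coordinate $i$ to coordinate $2i+1$, and put $\beta=1/(64\sqrt{c_0})$. With the convention $z_0=0$, define operators on $Z$ by
$$(Jz)_j=\beta\sqrt{\varepsilon_j}\,Vz_{j-1},\qquad(\mathcal Ez)_j=\varepsilon_jz_j,\qquad\Phi(z)_j=\Lambda_jG_j(z_j).$$
The operator $\Phi$ maps into $Z$ because $\Lambda_jR_j\le2^{-j}\Omega(1)$. Since $\|J\|<1$, the linear operator $A=(I+J)^{-1}\mathcal E$ is bounded.

**Lemma 3.** *There is $\gamma_0\ge1$ such that $[A,\tau\Phi]$ has incremental gain at most $\gamma_0$ on its domain for all $\tau\ge0$. For $\tau>0$, this domain has empty interior.*

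*Proof.* Put $s_j=\tau/\tau_j$. A pair $(u,z)$ belongs to $[A,\tau\Phi]$ exactly when
$$\varepsilon_ju_j=z_j+s_jG_j(z_j)+\beta\sqrt{\varepsilon_j}\,Vz_{j-1}\qquad\text{for all }j. \tag{9}$$
For two such pairs, write $x_j=\|\Delta z_j\|$ and $v_j=\|\Delta u_j\|$. Call $j$ *exceptional* if $\tau\in I_j$ and $x_j<d_j$. At most one index is exceptional.

If $j$ is not exceptional, then $|s_j-1|+x_j/R_j\ge\varepsilon_j$. Lemma 2(b), applied to (9) and divided by $\varepsilon_j$, gives $x_j^2\le c_0(x_jv_j+\beta^2x_{j-1}^2)$. Hence
$$x_j\le c_0v_j+x_{j-1}/64. \tag{10}$$

Suppose $j$ is exceptional, and let $k=j+1$. Then (10) holds for $k$, and $s_k\ge1+\varepsilon_k$. If $x_k>d_k/4=d_j/32$, then
$$x_j<32x_k\le32c_0v_k+x_j/2,$$
so $x_j\le64c_0v_k$. If instead $x_k\le d_k/4$, then
$$s_k(1-2x_k/R_k)\ge(1+\varepsilon_k)(1-\varepsilon_k/2)\ge1.$$
In this case Lemma 2(c) and (10) give
$$\beta^2x_j^2\le2x_kv_k+v_k^2\le(2c_0+1)v_k^2+x_jv_k/32,$$
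which again bounds $x_j$ by an absolute constant times $v_k$.

There is therefore an absolute constant $c_1\ge1$ such that
$$x_j\le c_1(v_j+v_{j+1})+x_{j-1}/64\qquad\text{for all }j.$$
Taking $\ell_2$ norms gives $\|\Delta z\|\le\gamma_0\|\Delta u\|$ with $\gamma_0=3c_1$.

Now let $\tau>0$, and fix $j$ with $s_j>1$. Let $\zeta$ be the first unit vector of the $j$th copy of $\ell_2$. If the domain had an interior point, there would be two pairs with $\Delta u=t\zeta$ for every small $t>0$. Since $x_j\le\gamma_0t$, we may choose $t$ so that $s_j(1-2x_j/R_j)\ge1$. Apply Lemma 2(c) to (9) with
$$f=0,\qquad b=\beta\sqrt{\varepsilon_j}\,V\Delta z_{j-1}-\varepsilon_jt\zeta.$$
It gives $b=0$. But the first coordinate of $b$ is $-\varepsilon_jt$, a contradiction. ∎

### C. Proof of Theorem 2

We first record a bound for direct sums. Let $\psi$ be a modulus and $t_j>0$. Suppose that maps $F_j:\ell_2\to\ell_2$ satisfy $F_j(0)=0$ and
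$$\|\Delta F_j(z_j)\|\le\psi(t_j)\min\{\|\Delta z_j\|/t_j,\ 2^{-j}\}. \tag{11}$$
Then their direct sum has modulus $2\psi$. Indeed, with $r=\|\Delta z\|>0$, the right-hand side is at most $\psi(r)\|\Delta z_j\|/r$ when $t_j\ge r$, and at most $2^{-j}\psi(r)$ otherwise.

Put $m_j=2^j\rho(2^{-j})$, and let $\operatorname{sat}_j$ be the nearest-point projection of $\ell_2$ onto its ball of radius $m_jR_j/2$. Define
$$\Phi_1(z)_j=m_jG_j(z_j),\qquad\Phi_2(y)_j=(\Lambda_j/m_j)\operatorname{sat}_j(y_j).$$
Since $R_j\le4^{-j}$, the bound (11) holds for $\Phi$, $\Phi_1$ and $\Phi_2$, with $(\psi,t_j)$ equal to $(\Omega,2^{-j})$, $(\rho,2^{-j})$ and $(\omega,\rho(2^{-j}))$ respectively. These operators therefore have moduli $2\Omega$, $2\rho$ and $2\omega$.

Let $c=1/(2\gamma_0)$, and set
$$H_1=c\,\Phi_1\circ A,\qquad H_2=\tfrac12\Phi_2.$$
Then (i) holds. The saturations are inactive on the range of $H_1$, so $H_2\circ H_1=(c/2)\,\Phi\circ A$. Hence every $(u,y)\in[H_1,\tau H_2]$ has $y=c\,\Phi_1(z)$ for some $(u,z)\in[A,(c\tau/2)\Phi]$. Lemma 3 now gives (iii), and also
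$$\|\Delta y\|\le2c\,\rho(\gamma_0\|\Delta u\|)\le\rho(\|\Delta u\|),$$
which is (ii).

If $\rho(r)=\gamma r$, we may take instead
$$H_1=(\gamma/\gamma_0)A,\qquad H_2(y)=c\,\Phi(\gamma_0y/\gamma).$$
Then $H_1$ is linear and $\|\Delta H_2(y)\|\le2c\,\omega(\gamma_0\|\Delta y\|)\le\omega(\|\Delta y\|)$. Lemma 3 again gives (ii) and (iii). As $Z$ is linearly isometric to $L_2$, only the assertion on causality remains.

Let either pair act pointwise in time on $\mathcal X=L_2([0,1];Z)$. Any modulus satisfies $\psi(s)\le\psi(r)(1+s/r)$ for $r>0$. Taking $r$ to be the $\mathcal X$-norm of an increment shows that (i) and (ii) hold on $\mathcal X$ with moduli $2\omega$ and $2\rho$. Property (iii) also holds. An input in the new domain takes almost all its values in the old domain, which is a proper subset of $Z$, and this can be violated by changing the input on an arbitrarily short interval.

We now use Larson's theorem [15]: for any two continuous nests on nonzero separable complex Hilbert spaces, some bounded invertible linear operator maps one nest onto the other. Here a continuous nest is a complete chain of closed subspaces, from zero to the whole space, in which no member has an immediate predecessor.

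Identify $\mathbb R^2$ with $\mathbb C$, and $Z$ with complex $\ell_2$, as real Hilbert spaces. In both $L_2([0,\infty);\mathbb R^2)$ and $\mathcal X$, the subspaces of signals vanishing on an initial interval form a continuous nest. Let $S$ map the first nest onto the second.

A pointwise operator takes an increment lying in a member of the second nest to an increment in the same member. Hence the operators $S^{-1}H_iS$ are causal. Conjugation preserves linearity and (iii), and gives (i) and (ii) with moduli $C\omega$ and $C\rho$, where $C=2\|S^{-1}\|\max\{1,\|S\|\}$.

This constant does not depend on $\omega$ or $\rho$. We may therefore start the construction from $\omega/C$ and $\rho/C$, whose composition is at least $\Omega/C^2$ and so is not Osgood. For $n>2$, let the operators act on the first two components and return zero in the others. ∎

Taking $\rho(r)=r/2$ and using (2) shows that no non-Osgood modulus can be admitted in condition (ii) of Theorem 1 either. We do not claim necessity within the class of time-invariant operators, or under the stronger separation hypothesis of Corollary 2.

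## References

[1] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, part one," *IEEE Trans. Automat. Control*, vol. 11, 1966.

[2] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[3] T. Chaffey, A. Kharitenko, F. Forni and R. Sepulchre, "A homotopy theorem for incremental stability," arXiv:2412.01580, 2024.

[4] C. Chen, S. Z. Khong and R. Sepulchre, "Soft and hard scaled relative graphs for nonlinear feedback stability," arXiv:2504.14407, 2025.

[5] C. Chen, S. Z. Khong and R. Sepulchre, "Scaled relative graph separation for unbounded nonlinear systems," arXiv:2611.29657, 2026.

[6] R. A. Freeman, "On the role of well-posedness in homotopy methods for the stability analysis of nonlinear feedback systems," in *Trends in Nonlinear and Adaptive Control*, Springer, 2022.

[7] J. Leray and J. Schauder, "Topologie et équations fonctionnelles," *Ann. Sci. École Norm. Sup.*, vol. 51, 1934.

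[8] M. Furi, M. Martelli and A. Vignoli, "On the solvability of nonlinear operator equations in normed spaces," *Ann. Mat. Pura Appl.*, vol. 124, 1980.

[9] M. Väth, "Coincidence points of function pairs based on compactness properties," *Glasgow Math. J.*, vol. 44, 2002.

[10] K. Deimling, *Ordinary Differential Equations in Banach Spaces*, Springer, 1977.

[11] S. A. Shkarin, "On Osgood theorem in Banach spaces," *Math. Nachr.*, vol. 257, 2003.

[12] J.-M. Morel and H. Steinlein, "On a problem of Nirenberg concerning expanding maps," *J. Funct. Anal.*, vol. 59, 1984.

[13] E. K. Ryu, R. Hannah and W. Yin, "Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, 2021.

[14] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, 1938.

[15] D. R. Larson, "Nest algebras and similarity transformations," *Ann. of Math.*, vol. 121, pp. 409–427, 1985.
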